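# A Short Proof of the Worst-Case Per-User Error Bound for Asynchronous Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the uniform bound of Wu, Lin, Mross and Jorswieck on the per-user probability of error (PUPE) of the Gaussian asynchronous unsourced multiple access channel, with bounded delays known to the receiver. Their bound contains a sum of saddlepoint terms and a remainder $O(e^{-n}/\sqrt n)$ in the blocklength $n$. We derive it from one Gaussian integral and Markov's inequality, without Laplace inversion or a saddlepoint expansion. The number of users, the powers and the ratio of maximal delay to blocklength are fixed, and the saddlepoints are assumed to exist, as in the original theorem. Once $n$ exceeds a threshold independent of the payload, a single deterministic codebook meets the bound for all delays with no remainder. This codebook spends the power backoff. A supplementary argument removes the remainder, again for large $n$, for the average over the i.i.d. Gaussian codebooks that keep the backoff.

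## I. Introduction

Machine-type networks connect many devices, each with a short packet, to one access point. Giving every device its own codebook is impractical at this scale. In the unsourced multiple access channel (UMAC) of [1], the devices therefore use one codebook, the receiver outputs an unordered list of messages, and reliability is measured by the PUPE.

Such devices are also hard to synchronize. The classical asynchronous multiple access channel is studied in [2], [3]. The authors of [4] consider a Gaussian asynchronous UMAC (AUMAC) in which delays are at most $\alpha n$ and decoding takes place after $n$ channel uses. Their main result, [4, Theorem 2], bounds the PUPE uniformly over the delays. Its proof writes a random coding union bound as an inverse Laplace transform, expands the integrand at a saddlepoint, and evaluates the leading term with the Voigt function. It then compares the saddlepoints of different delay patterns. In [5], the same method is applied to a different receiver, which waits for complete codewords.

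We prove [4, Theorem 2] by a Chernoff bound. The argument rests on two observations.

1. A Chernoff bound holds for every value of its parameter. The saddlepoint of the worst delay pattern can thus be used for all patterns.
2. The theorem evaluates its bound at a fixed power $P$ strictly below the power constraint $P'$. Coding at power $P'$ gains a factor $e^{-c\sqrt n}$ in every nontrivial term, which outweighs any polynomial loss in $n$.

The gain pays for the saddlepoint prefactor. It also covers two steps that are not carried out in [4]. One is the selection of a single codebook for all delays. The other is the event that the decoder pairs a transmitted codeword with a wrong delay. The count in [4, eq. (24)] omits this event, while [5] identifies it and treats it for its own receiver by eigenvalue estimates.

Like the $O(\cdot)$ statement of [4], our theorems concern growing $n$. The number of users, $\alpha$ and the powers are fixed, and the payload may vary with $n$ subject to the saddlepoint condition of [4].

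The individual tools are known. The decomposition by missed messages is from [1], and the threshold on the information density goes back to [6]. Conditioning an ensemble on the input constraint follows [7, Ch. 7]. A union bound over delays is a standard way to obtain deterministic asynchronous codes, see, e.g., [3]. The supplementary result also uses exponential tilting [8], a factor $1/2$ as in the dependence-testing bound [9], and a characteristic function estimate from [10, Lemma 3]. We prove each of these steps where it is needed.

*Notation:* Logarithms are natural, $[k]=\{1,\dots,k\}$, $j=\sqrt{-1}$, and $\mathbb 1(\cdot)$ is the indicator function. Inequalities between vectors hold entrywise. The standard Gaussian density on $\mathbb R^n$ is $\phi$. We write $K$ for the number $\mathsf K_{\mathrm a}$ of active users in [4].

## II. System Model and Preliminaries

The $K$ users share a codebook $\mathcal C=(X(1),\dots,X(M))$ of vectors in $\mathbb R^n$, where $M\ge K$. Their messages $W_1,\dots,W_K$ are independent and uniform on $[M]$. The power constraint is $\|X(w)\|^2\le nP'$.

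**Definition 1.** Let $\alpha\in[0,1)$, with $\alpha n$ an integer, and put $m:=(1-\alpha)n$. A *delay vector* is an integer vector $D=(d_1,\dots,d_K)$ with $0=d_1\le\dots\le d_K\le\alpha n$.

Define the shift $\tau_d$ on $\mathbb R^n$ by $(\tau_dx)_\ell=x_{\ell-d}$ for $\ell>d$ and $(\tau_dx)_\ell=0$ otherwise. The receiver knows $D$ and observes

$$
Y=\sum_{i=1}^K\tau_{d_i}X(W_i)+Z,\qquad Z\sim\mathcal N(0,I_n). \tag{1}
$$

It finds a tuple $u=(u_1,\dots,u_K)$ of distinct messages that minimizes $\|Y-\sum_i\tau_{d_i}X(u_i)\|$, and outputs the list $\{u_1,\dots,u_K\}$. This is the maximum information density decoder of [4].

**Definition 2.** User $i$ is in error if another user has the same message, if $W_i$ is not on the list, or if $X(W_i)$ violates the power constraint. The probability of this event, averaged over $i\in[K]$, is denoted by $\mathrm{PUPE}(\mathcal C,D)$.

For a nonempty set $S\subseteq[K]$, let $k:=|S|$ and $\iota:=\mathbb 1(1\in S)$. We call $(k,\iota)$ the *type* of $S$. There are $\binom{K-1}{k-\iota}$ sets of this type. The *profile* $a=a(S,D)$ has entries $a_\ell:=|\{i\in S:d_i<\ell\}|$ for $\ell\in[n]$. Its last $m$ entries equal $k$, and

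$$
a\ \ge\ a^*_{k,\iota}:=(\underbrace{\iota,\dots,\iota}_{\alpha n},\underbrace{k,\dots,k}_{m}). \tag{2}
$$

Equality holds for $D=(0,\alpha n,\dots,\alpha n)$.

For a power $Q>0$ and $t\in[0,1]$, put

$$
E_Q(a,t):=\sum_{\ell=1}^n\eta(a_\ell Q,t),\qquad
\eta(s,t):=\frac12\log\frac{1+(1-t^2)s}{(1+s)^{1-t}}. \tag{3}
$$

The function $E_P$ is the exponent $E$ of [4]. With $v_\ell:=a_\ell P/(1+a_\ell P)$, define

$$
g_1(a,t):=M^{kt}e^{-E_P(a,t)},\qquad
\sigma^2(a,t):=-\partial_t^2E_P(a,t)=\sum_{\ell=1}^n\frac{v_\ell(1+v_\ell t^2)}{(1-v_\ell t^2)^2}. \tag{4}
$$

The last expression shows that $\sigma$ is nondecreasing in $t$ and in every $a_\ell$. Finally, let

$$
p_0:=\frac{K(K-1)}{2M}+K\Pr(\|X\|^2>nP'),\qquad X\sim\mathcal N(0,PI_n).
$$

## III. Main Results

As in [4], we impose the *saddlepoint condition*: for every type $(k,\iota)$ there is a $t_{k,\iota}\in(0,1)$ such that

$$
\partial_tE_P(a^*_{k,\iota},t_{k,\iota})=k\log M. \tag{5}
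$$

Under this condition, define

$$
B_{k,\iota}:=\frac{g_1(a^*_{k,\iota},t_{k,\iota})}{\sqrt{2\pi}\;t_{k,\iota}(1-t_{k,\iota})\,\sigma(a^*_{k,\iota},t_{k,\iota})},
\qquad
B:=\sum_{(k,\iota)}\frac kK\binom{K-1}{k-\iota}B_{k,\iota}. \tag{6}
$$

**Theorem 1.** *Fix $K$, $\alpha$ and $0<P<P'$. There is an $n_0=n_0(K,\alpha,P,P')$ with the following property. For every $n\ge n_0$ and every $M\ge K$ satisfying (5), some codebook $\mathcal C$ meets the power constraint in all codewords and satisfies*

$$
\max_D\ \mathrm{PUPE}(\mathcal C,D)\ \le\ B+\frac{K(K-1)}{2M}. \tag{7}
$$

The proof is given in Appendix A. The main theorem of [4] follows directly.

**Corollary 1 ([4, Theorem 2]).** *Fix $K$, $\alpha$ and $0<P<P'$. Let $n$ and $M\ge K$ satisfy (5). For every type, let $0<\underline t_{k,\iota}\le t_{k,\iota}\le\bar t_{k,\iota}<1$, and let $T^*_{k,\iota}$ be the smaller of the values of $t(1-t)$ at $\underline t_{k,\iota}$ and $\bar t_{k,\iota}$. Then some codebook $\mathcal C$ meeting the power constraint satisfies*

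$$
\max_D\mathrm{PUPE}(\mathcal C,D)\le
\frac1{K\sqrt{2\pi}}\sum_{(k,\iota)}\binom{K-1}{k-\iota}
\frac{k\,g_1(a^*_{k,\iota},t_{k,\iota})}{T^*_{k,\iota}\,\sigma(a^*_{k,\iota},\underline t_{k,\iota})}
+p_0+C\frac{e^{-n}}{\sqrt n}, \tag{8}
$$

*where $C$ depends only on $K,\alpha,P,P'$.*

*Proof.* As in [4], we use that $t(1-t)$ is concave and $\sigma$ is nondecreasing in $t$. Hence the first term on the right of (8) is at least $B$, and (7) gives (8) for $n\ge n_0$. For $n<n_0$, the choice $C=\sqrt{n_0}\,e^{n_0}$ makes the last term at least $1$. ∎

In [4], the numbers $\underline t_{k,\iota}$ and $\bar t_{k,\iota}$ solve two particular equations and are assumed to enclose the saddlepoint of every profile of that type. Since $a^*_{k,\iota}$ is such a profile, that choice is a case of Corollary 1.

The bound of [4] can also be read as a statement about the average performance of the i.i.d. ensemble of variance $P$. The next result covers that reading. It is not needed for Theorem 1 or Corollary 1.

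**Theorem 2.** *Fix $K$, $\alpha$ and $P>0$, and let $\mathcal C$ have i.i.d. $\mathcal N(0,P)$ entries. There is an $n_1=n_1(K,\alpha,P)$ such that, for every $n\ge n_1$, every $P'>P$ and every $M\ge K$ satisfying (5),*

$$
\max_D\ \mathbb E\big[\mathrm{PUPE}(\mathcal C,D)\big]\ \le\ B+p_0. \tag{9}
$$

The proof is given in Appendix B. By the argument of Corollary 1, the ensemble average then obeys (8) for all $n$, with $C$ independent of $P'$.

**Remark 1.** The thresholds $n_0$ and $n_1$ do not depend on $M$, so the results include rates that approach the limit allowed by (5). The thresholds are large, however, and we have not optimized them. In particular, they do not certify the numerical curves of [4], which are computed at $n=4000$ by dropping the remainder.

## IV. Conclusions

For a fixed number of users, delay ratio and pair of powers, the worst-case PUPE bound of [4] follows from a Chernoff estimate evaluated at one parameter per type. A single derivative inequality identifies the worst delays and quantifies the gain from the power backoff. Under the saddlepoint condition and for large $n$, this gain yields one codebook for all delays and removes both the remainder and the power violation term. Whether the remainder can be dropped at short blocklengths is not settled here.

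## Appendix A: Proof of Theorem 1

Let $p_S(\mathcal C,D)$ be the probability, given that the messages are distinct, that $S$ is exactly the set of users missing from the list. If $\mathcal C$ meets the power constraint, then

$$
\mathrm{PUPE}(\mathcal C,D)\le\frac{K(K-1)}{2M}+\sum_{S\ne\emptyset}\frac{|S|}K\,p_S(\mathcal C,D). \tag{10}
$$

It suffices to find such a codebook with $p_S(\mathcal C,D)\le B_{k,\iota}$ for all $S$ and $D$. This inequality is automatic when $B_{k,\iota}\ge1$. We therefore fix $D$ and a set $S$ with $B_{k,\iota}<1$, and abbreviate

$$
a=a(S,D),\qquad a^*=a^*_{k,\iota},\qquad t=t_{k,\iota},\qquad\theta=k\log M.
$$

**1) Chernoff bound.** Draw the codewords i.i.d., condition on distinct messages, and label them $W_i=i$. A *rival* is a tuple $u$ of $K$ distinct messages that contains every element of $[K]\setminus S$ and no element of $S$. There are $\binom{M-K}{k}K!\le K!\,M^k$ rivals. Put

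$$
X_S:=\sum_{i\in S}\tau_{d_i}X(i),\qquad
\bar X_u:=\sum_{i=1}^K\tau_{d_i}X(u_i)-\sum_{i\in[K]\setminus S}\tau_{d_i}X(i),\qquad
\tilde Y:=X_S+Z.
$$

For a given $Q>0$, let $q$ be the density of $\prod_\ell\mathcal N(0,1+a_\ell Q)$, and define

$$
\gamma:=\log\frac{\phi(\tilde Y-X_S)}{q(\tilde Y)},\qquad
\gamma_u:=\log\frac{\phi(\tilde Y-\bar X_u)}{q(\tilde Y)}.
$$

Note that $\tilde Y-\bar X_u=Y-\sum_i\tau_{d_i}X(u_i)$. If the missing set is $S$, the decoder has thus selected a rival with $\gamma_u\ge\gamma$. For any codeword distribution, it follows that

$$
\mathbb E[p_S(\mathcal C,D)]\le\Pr(\gamma\le\theta)+\sum_u\Pr(\gamma_u\ge\gamma>\theta). \tag{11}
$$

**Lemma 1.** *Let the codebook have i.i.d. $\mathcal N(0,Q)$ entries, and let $u$ be a rival that assigns a wrong delay to exactly $r\ge0$ transmitted messages. For every $t\in(0,1)$,*

$$
\mathbb E\,e^{-t\gamma}=e^{-E_Q(a,t)},\qquad
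\mathbb E\,e^{(1-t)\gamma_u}\le e^{-E_Q(a,t)}\Big(1+\frac{t(1-t)rQ}{1+kQ}\Big)^{-m/2}. \tag{12}
$$

The lemma is proved in Appendix C. Here we bound its last factor by $1$. Markov's inequality gives $\Pr(\gamma\le\theta)\le e^{t\theta-E_Q(a,t)}$ and $\Pr(\gamma_u>\theta)\le M^{-k}e^{t\theta-E_Q(a,t)}$. For the ensemble of Lemma 1, the right side of (11) is therefore at most

$$
(1+K!)\,e^{t\theta-E_Q(a,t)}. \tag{13}
$$

**2) Worst delays and power gain.** By (3),

$$
\partial_s\eta(s,t)=\frac12\Big[\frac{1-t^2}{1+(1-t^2)s}-\frac{1-t}{1+s}\Big]\ge\frac{t(1-t)}{2(1+s)}. \tag{14}
$$

In the first $\alpha n$ coordinates we use only that $\eta$ increases in $s$, together with (2). In each of the last $m$ coordinates we integrate (14) from $kP$ to $kP'$. Since $\frac{1+kP'}{1+kP}\ge\frac{1+P'}{1+P}$, this gives

$$
E_{P'}(a,t)\ge E_P(a^*,t)+\delta n\,t(1-t),\qquad
\delta:=\frac{1-\alpha}2\log\frac{1+P'}{1+P}>0. \tag{15}
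$$

**3) Location of the saddlepoint.** Let $L:=\sqrt2\,(1+KP)$. We claim that

$$
\sigma(a^*,z)\le L\sqrt n\quad\text{for }z\in[0,1],
\qquad\text{and}\qquad
t(1-t)>\frac1{4L\sqrt n}. \tag{16}
$$

The first inequality holds because each summand in (4) is at most $2/(1-v_\ell)^2\le L^2$.

For the second, let $F(z):=E_P(a^*,z)-z\theta$ and $y:=L\sqrt n\,t(1-t)$. We have $F'(t)=0$ by (5) and $F''\ge-L^2n$, so $F(t)\le F(z)+\frac12L^2n(z-t)^2$ on $[0,1]$. Since $F(0)=0$ and $F(1)=-\theta\le0$,

$$
F(t)\le\tfrac12L^2n\min\{t,1-t\}^2\le2y^2.
$$

As $g_1(a^*,t)=e^{-F(t)}$, we obtain $B_{k,\iota}\ge e^{-2y^2}/(\sqrt{2\pi}\,y)$. The right side exceeds $1$ for $y\le1/4$. Thus $B_{k,\iota}<1$ forces $y>1/4$, which proves (16). From (6), (16) and $\sqrt{2\pi}\,t(1-t)<1$ we also get

$$
g_1(a^*,t)\le L\sqrt n\,B_{k,\iota}. \tag{17}
$$

**4) Choice of the codebook.** Take $Q=P'$. Draw the codewords independently from $\mathcal N(0,P'I_n)$ conditioned on $\|X\|^2\le nP'$. By the central limit theorem, the conditioning event has probability tending to $1/2$, hence at least $1/3$ for large $n$.

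Each event in (11) depends only on the noise and on at most $2K$ codewords. The conditioning therefore multiplies its probability by at most $9^K$. Combining (13) with (15)–(17) yields

$$
\mathbb E\Big[\frac{p_S(\mathcal C,D)}{B_{k,\iota}}\Big]\le9^K(1+K!)\,L\sqrt n\;e^{-\delta\sqrt n/(4L)}. \tag{18}
$$

There are at most $(2n)^K$ pairs $(S,D)$. The sum of (18) over those with $B_{k,\iota}<1$ is thus at most $1$ for all $n\ge n_0(K,\alpha,P,P')$. For some codebook, the sum of the ratios $p_S(\mathcal C,D)/B_{k,\iota}$ is then at most $1$, and so is each ratio. This codebook meets the power constraint, and (10) gives (7). ∎

## Appendix B: Proof of Theorem 2

Collisions and power violations together have probability at most $p_0$. As in (10), it suffices to show $\mathbb E[p_S(\mathcal C,D)]\le B_{k,\iota}$ whenever $B_{k,\iota}<1$. We keep the notation of Appendix A, take $Q=P$, and assume $m>4$.

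**1) Rivals with correct delays.** If $r=0$, then $\bar X_u=\sum_{i\in S}\tau_{d_i}X(w_i)$ for distinct untransmitted messages $w_i$. Rivals with the same signal define the same event, so at most $M^k$ of them need to be counted in (11). Each such $\bar X_u$ is a copy of $X_S$ that is independent of $(X_S,Z)$.

Let $\mathbb E_0$ denote expectation under the product of the marginals of $X_S$, $\bar X_u$ and $\tilde Y$. The true law has density $e^\gamma$ with respect to this product. Under the product law, $\gamma$ and $\gamma_u$ are exchangeable and almost surely different. With $\gamma_{\min}:=\min\{\gamma,\gamma_u\}$,

$$
\Pr(\gamma_u\ge\gamma>\theta)
=\tfrac12\mathbb E_0\big[e^{\gamma_{\min}}\mathbb 1(\gamma_{\min}>\theta)\big]
\le\tfrac12\mathbb E_0\big[e^{\gamma}\mathbb 1(\gamma_u>\theta)\big]
=\tfrac12\Pr(\gamma_u>\theta).
$$

Moreover, $\Pr(\gamma_u>\theta)=\mathbb E_0[\mathbb 1(\gamma>\theta)]=\mathbb E[e^{-\gamma}\mathbb 1(\gamma>\theta)]$.

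Now tilt the true law by $e^{-t(\gamma-\theta)}/g_1(a,t)$, which has mean $1$ by (12). Let $f$ be the density of $\gamma-\theta$ under the tilted law; step 2 shows that it exists. The first term of (11) and the rivals with $r=0$ contribute at most

$$
g_1(a,t)\Big[\int_{-\infty}^0e^{tx}f(x)\,dx+\frac12\int_0^\infty e^{-(1-t)x}f(x)\,dx\Big]
\le g_1(a,t)\,\frac{1-t/2}{t(1-t)}\,\sup f. \tag{19}
$$

**2) The tilted density.** The identity in (12) reads

$$
\mathbb E\,e^{-z\gamma}=\prod_\ell(1+a_\ell P)^{-z/2}(1-v_\ell z^2)^{-1/2},
$$

and it extends analytically to $0<\operatorname{Re}z<1$. Set $z=t-j\rho$ and factor $1-v_\ell z^2=(1-z\sqrt{v_\ell})(1+z\sqrt{v_\ell})$. The characteristic function of $\gamma-\theta$ under the tilted law then has modulus

$$
\prod_{\ell,\pm}(1+\lambda_{\ell,\pm}\rho^2)^{-1/4},\qquad
\lambda_{\ell,\pm}:=\frac{v_\ell}{(1\pm t\sqrt{v_\ell})^2}.
$$

By (4), the numbers $\lambda_{\ell,\pm}$ sum to $2\sigma^2(a,t)$. The largest of them occurs at least $m$ times, so all are at most $\Lambda:=2\sigma^2(a,t)/m$. Concavity gives $\log(1+\lambda\rho^2)\ge(\lambda/\Lambda)\log(1+\Lambda\rho^2)$ for $0\le\lambda\le\Lambda$. The modulus is therefore at most $(1+\Lambda\rho^2)^{-m/4}$, which is integrable.

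We apply Fourier inversion, substitute $\sqrt\Lambda\,\rho=\tan x$, and use $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$. This gives

$$
\sup f\le\frac1{2\pi\sqrt\Lambda}\int_{-\pi/2}^{\pi/2}(\cos x)^{m/2-2}\,dx
\le\frac1{\sqrt{2\pi(1-4/m)}\;\sigma(a,t)}. \tag{20}
$$

**3) Collecting the terms.** There are at most $K!\,M^k$ rivals with $r\ge1$. We bound each of them by Markov's inequality and (12), now keeping the last factor. By (2), (4) and (14), we have $g_1(a,t)\le g_1(a^*,t)$ and $\sigma(a,t)\ge\sigma(a^*,t)$. Together with (17), (19) and (20), this gives

$$
\frac{\mathbb E[p_S(\mathcal C,D)]}{B_{k,\iota}}
\le\frac{1-t/2}{\sqrt{1-4/m}}+K!\,L\sqrt n\,\Big(1+\frac{t(1-t)P}{1+KP}\Big)^{-m/2}. \tag{21}
$$

By (16), the first term is at most $1-\frac1{8L\sqrt n}+O(1/n)$, and the second is $O(\sqrt n\,e^{-c\sqrt n})$ for some $c>0$. All constants depend only on $K$, $\alpha$ and $P$. Hence (21) is at most $1$ for $n\ge n_1(K,\alpha,P)$. ∎

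## Appendix C: Proof of Lemma 1

Put $s_\ell:=a_\ell Q$ and $\kappa_\ell:=t(1-t)/(1+(1-t)s_\ell)$. Completing the square gives, for $\mu\in\mathbb R^n$,

$$
H(\mu):=\int\phi(y-\mu)^{1-t}q(y)^t\,dy
=\prod_{\ell=1}^n\frac{(1+s_\ell)^{(1-t)/2}}{\sqrt{1+(1-t)s_\ell}}\;e^{-\kappa_\ell\mu_\ell^2/2}. \tag{22}
$$

Conditioning on $X_S$ shows that $\mathbb E\,e^{-t\gamma}=\mathbb E\,H(X_S)$. The vector $\bar X_u$ involves no codeword of $S$, so it is independent of $\tilde Y$, whose density is $q$. Hence $\mathbb E\,e^{(1-t)\gamma_u}=\mathbb E\,H(\bar X_u)$.

If $G$ is Gaussian with variance $\beta$ and $\kappa\ge0$, then $\mathbb E\,e^{-\kappa G^2/2}\le(1+\kappa\beta)^{-1/2}$, with equality when $G$ has mean zero. Suppose that a random vector $\mu$ is adapted to a filtration and that, given the past, $\mu_\ell$ is Gaussian with deterministic variance $b_\ell Q$. Taking conditional expectations in the order $\ell=n,\dots,1$ gives

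$$
\mathbb E\,H(\mu)\le\prod_{\ell=1}^n\frac{(1+s_\ell)^{(1-t)/2}}{\sqrt{1+(1-t)s_\ell+t(1-t)b_\ell Q}}. \tag{23}
$$

For $\mu=X_S$, the coordinates are independent and centered, and $b=a$. Then (23) is an equality and its right side is $e^{-E_Q(a,t)}$. This proves the first claim.

For $\mu=\bar X_u$, call a message of $u$ *fresh* if it was not transmitted or if $u$ assigns it a wrong delay. There are $k+r$ fresh messages, and all other messages cancel in $\bar X_u$. A fresh message $w$ that $u$ places at delay $d'$ contributes as follows.

- If $w$ was not transmitted, it contributes $\tau_{d'}X(w)$. Put $h(w):=d'$.
- If $w$ was transmitted with delay $d\ne d'$, it contributes $(\tau_{d'}-\tau_d)X(w)$. Put $h(w):=\min\{d,d'\}$.

At time $\ell$, reveal the symbol $X_{\ell-h(w)}(w)$ of every fresh $w$ with $h(w)<\ell$, and let $b_\ell$ be the number of these symbols. Each of them enters the $\ell$-th coordinate of $\bar X_u$ with coefficient $\pm1$. Every other symbol in that coordinate was revealed earlier. Thus (23) applies.

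It remains to compare $b$ with $a$. Consider the positions $i$ with $d_i<\ell$. The messages of $u$ that are not fresh keep their delays, so they fill equally many of these positions in $u$ and in the transmitted tuple. In the transmitted tuple, they leave free the $a_\ell$ positions that belong to $S$. Hence at least $a_\ell$ of these positions hold fresh messages in $u$, and $b_\ell\ge a_\ell$.

In the last $m$ coordinates we have $a_\ell=k$ and $b_\ell=k+r$. There, the quantity under the square root in (23) equals

$$
1+(1-t^2)kQ+t(1-t)rQ\ \ge\ \big(1+(1-t^2)kQ\big)\Big(1+\frac{t(1-t)rQ}{1+kQ}\Big).
$$

Using this in (23), and $b_\ell\ge a_\ell$ in the other coordinates, proves the second claim. ∎
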